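# Admissible Linear Spectral Tests for Large Scale Covariance Matrices: One Sample Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tests of $\Sigma=\mathrm I_p$ reject for large values of $\sum_j g(l_j)$, where the $l_j$ are sample eigenvalues. One of them is the regularized likelihood ratio test (rLRT), which evaluates the likelihood ratio criterion at a linear shrinkage estimator. We ask which functions $g$ give admissible tests for Gaussian data, and find that they are generated by the rLRT. Fix a sample size $n\ge6$, and let $g$ be continuous with $g(\infty)=\infty$. If $g$ is quadratic, or is an equally weighted sum of rLRT functions plus a suitably bounded linear term, the test is admissible in every dimension and at every level. For every other $g$, it is inadmissible in all sufficiently high dimensions. When $p/n\to\gamma\in(0,\infty)$ and $g$ is analytic, the test is asymptotically admissible against close spikes if and only if $g'$ is operator monotone. Equivalently, $g$ is a linear term plus a mixture of rLRT functions with real shrinkage intensities. Otherwise a polynomial correction raises the limiting power at every such alternative.

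## 1 Introduction

Covariance matrices whose dimension $p$ is comparable with the sample size $n$, or far above it, are now tested routinely. Many statistics are available, and they are usually ranked by their power at a few selected alternatives. Such comparisons do not reveal which statistics can be improved at all alternatives at once.

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors with $\Sigma>0$, and let $\mathbf S=n^{-1}\sum X_iX_i^\top$. (If the mean is unknown, the centered unbiased covariance matrix of $n+1$ observations has the same law.) We test $\mathcal H_0:\Sigma=\mathrm I_p$ against $\Sigma\ne\mathrm I_p$. Write $l_1,\dots,l_r$, with $r=\min(n,p)$, for the nonzero eigenvalues of $\mathbf S$. A linear spectral statistic (LSS) and its test are
$$T(g)=\sum_{j=1}^r g(l_j),\qquad \phi_{g,c}=\mathbf 1\{T(g)>c\}.$$
The LRT, whose high dimensional correction is due to Bai et al. (2009), uses $g(x)=x-\log x-1$. Nagao (1973) uses $(x-1)^2$. Choi, Ng and Lim (2015) replace $\mathbf S$ in the LRT by $\lambda\mathbf S+(1-\lambda)\mathrm I_p$. Up to an additive constant, their statistic is $\mathrm{rLRT}(\lambda)=T(g_\lambda)$, where
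$$\psi_\lambda(x)=\lambda x+1-\lambda,\qquad g_\lambda=\psi_\lambda-\log\psi_\lambda-1 .$$
They borrow linear shrinkage from estimation, and nothing in the construction prefers it to other transformations of the eigenvalues. We ask whether testing theory does: *which functions $g$ give admissible tests?*

The closest earlier results concern particular statistics. Kiefer and Schwartz (1965) and Das Gupta and Giri (1973) prove admissibility of tests that combine the trace and the determinant. Brown and Marden (1989) describe complete classes for simple null hypotheses, but do not determine which LSS tests belong to them. In high dimensions, Cai and Ma (2013) find the minimax rate. Onatski, Moreira and Hallin (2014) and Dobriban (2017) find the best LSS against a specified spiked alternative. Hansen, Ploberger and Tong (2026) show that the corrected Frobenius test cannot be improved at contiguous alternatives without a loss at dense ones.

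We give two necessary and sufficient conditions on $g$, one exact and one asymptotic, and both single out linear shrinkage. We know of no earlier classification of either kind. The sufficiency half of the exact result uses the method of Kiefer and Schwartz. The new parts are its converse and the asymptotic characterization.

Section 2 collects facts about the likelihood ratio of the eigenvalues. Section 3 states the two theorems, Section 4 applies them to specific tests, and Section 5 discusses their limits. The proofs are in Appendix A.

## 2 Random matrix theory

Throughout, $E_0$ denotes expectation under $\mathcal H_0$. A test $\chi$ is *as good as* $\phi$ if $E_0\chi\le E_0\phi$ and $E_\Sigma\chi\ge E_\Sigma\phi$ for all $\Sigma\neq\mathrm I_p$. The test $\phi$ is *admissible* if every such $\chi$ has the same power function as $\phi$.

### 2.1 Likelihood ratio of the sample eigenvalues

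The likelihood ratio of the data is $|\Sigma|^{-n/2}e^{\operatorname{tr}A\mathbf S}$, where $A=\frac n2(\mathrm I-\Sigma^{-1})$ ranges over the symmetric matrices with $A<\frac n2\mathrm I$. For a symmetric $q\times q$ matrix $A$ and $x\in\mathbb R^m$ with $m\le q$, define
$$\Lambda_A(x)=E\exp\Big(\sum_{j=1}^m x_j\,v_j^\top Av_j\Big),$$
where $v_1,\dots,v_q$ are the columns of a Haar orthogonal matrix. This function is symmetric, convex and analytic in $x$. The likelihood ratio of $l=(l_1,\dots,l_r)$ is $|\Sigma|^{-n/2}\Lambda_A(l)$. When the eigenvalues are listed in random order, their null law is equivalent to Lebesgue measure on $(0,\infty)^r$.

We use the following form of the complete class theorem of Wald (1950). A short proof is included in Appendix A.3.

**Proposition 1.** *If $\phi_{g,c}$ is admissible, it is the almost everywhere limit of tests $\mathbf 1\{d_k(l)>0\}$, where $d_k=\int\Lambda_A\,d\pi_k(A)-c_k$ and each $\pi_k$ is a finitely supported positive measure on $\{A<\frac n2\mathrm I\}$.*

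### 2.2 Central limit theorem and spiked alternatives

Suppose that $p/n\to\gamma\in(0,\infty)$, and put
$$\mathcal I_\gamma=\big[(1-\sqrt\gamma)_+^2,\ (1+\sqrt\gamma)^2\big],\qquad \mathcal J_\gamma=\big(-\min(1,\sqrt\gamma),\ \sqrt\gamma\big).$$
A *close spiked alternative* is a fixed finite list $\mathbf h=(h_1,\dots,h_k)$ of nonzero numbers in $\mathcal J_\gamma$. Under it, $\Sigma$ has eigenvalues $1+h_1,\dots,1+h_k,1,\dots,1$. Let $L_n(\mathbf h)$ be the corresponding likelihood ratio of $l$.

For real functions analytic near $\mathcal I_\gamma$, write
$$g(1+\gamma+2\sqrt\gamma\cos\theta)=\sum_{k\ge0}\hat g_k\cos k\theta,\qquad \langle f,g\rangle=\frac12\sum_{k\ge1}k\hat f_k\hat g_k .$$
This is an inner product modulo constants. Let $F^\gamma$ be the Marčenko–Pastur law, and set
$$Z_n(g)=\operatorname{tr}g(\mathbf S)-p\int g\,dF^{p/n}-\mu(g),\qquad \mu(g)=\frac12\sum_{k\ge1}\hat g_{2k}.$$
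The values of $g$ away from $\mathcal I_\gamma$ do not affect the limits below. Finally, define
$$f_h(x)=-\frac12\log\frac{(1+h)(\gamma+h)-hx}{\gamma},\qquad f_{\mathbf h}=\sum_jf_{h_j}.$$
For $k\ge1$, the $k$th coefficient of $f_h$ is $(h/\sqrt\gamma)^k/k$. Hence
$$\langle g,f_h\rangle=\frac12\sum_{k\ge1}\hat g_k\Big(\frac h{\sqrt\gamma}\Big)^k,\qquad \langle f_h,f_{h'}\rangle=-\frac12\log\Big(1-\frac{hh'}\gamma\Big).\tag{1}$$

**Proposition 2** (Bai and Silverstein, 2004; Onatski et al., 2014). *Under $\mathcal H_0$, any finitely many of the variables $Z_n(g)$ converge jointly to centered normal variables with covariance $\langle\cdot,\cdot\rangle$. For each close spiked alternative,*
$$\log L_n(\mathbf h)=Z_n(f_{\mathbf h})-\tfrac12\|f_{\mathbf h}\|^2+o_P(1).$$

Theorem 3 of Onatski et al. is stated for positive spikes, but their Propositions 1 and 2 cover all of $\mathcal J_\gamma$. With $\gamma$ read as $p/n$, those propositions give
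$$L_n(\mathbf h)=\{1+o_P(1)\}\prod_j e^{nh_j/2}(1+h_j)^{(p-n)/2}e^{\operatorname{tr}f_{h_j}(\mathbf S)}\prod_{i\le j}\Big(1-\frac{h_ih_j}\gamma\Big)^{1/2}.$$
The stated form follows from $p\int f_h\,dF^{p/n}=-\frac{nh}2+\frac{n-p}2\log(1+h)$ and $\mu(f_h)=-\frac14\log(1-h^2/\gamma)$. Tightness of the centered Stieltjes transform, proved by Bai and Silverstein, allows $p/n$ to be replaced by its limit in $f_h$.

By Le Cam's lemmas, the law of $l$ under $\mathbf h$ is contiguous to its null law. The test based on $T(g)$ with limiting size $\alpha$ has limiting power
$$\Phi\big(\langle g,f_{\mathbf h}\rangle/\|g\|-z\big),\qquad z=\Phi^{-1}(1-\alpha).\tag{2}$$

## 3 Main results

The first theorem is exact, and it allows all alternatives and all competing tests.

**Theorem 1.** *Let $g$ be continuous on $(0,\infty)$, with $g(x)\to\infty$ as $x\to\infty$.*

*(a) Let $n\ge1$. Suppose that $g$ is a quadratic polynomial, or that*
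$$g(x)=\beta_0+\beta\Big\{ax-\sum_{i\ge1}\log\psi_{\lambda_i}(x)\Big\}\tag{3}$$
*with $\beta>0$, $0<a\le n$, $\lambda_i\in[0,1]$ and $\sum\lambda_i<\infty$. Then $\phi_{g,c}$ is admissible for every $p$ and every $c\in\mathbb R$.*

*(b) Let $n\ge6$, and suppose that $g$ has neither form. For every $\alpha<1$ there is a $p_0$ such that, for all $p\ge p_0$, every test $\phi_{g,c}$ of size at most $\alpha$ is inadmissible.*

No smoothness or convexity is assumed. The $\lambda_i$ may repeat, but all the logarithms in (3) carry the same weight. This restriction disappears when $p$ and $n$ grow together and only limiting powers are compared.

Let $\phi_n$ be tests based on $l$ with $E_0\phi_n\to\alpha\in(0,1)$. Consider competitors $\chi_n$ based on $l$ such that
$$\limsup E_0\chi_n\le\alpha,\qquad \liminf E_{\mathbf h}(\chi_n-\phi_n)\ge0\ \text{ for all close }\mathbf h.\tag{4}$$
We call $\phi_n$ *asymptotically admissible* if (4) forces $E_{\mathbf h}(\chi_n-\phi_n)\to0$ for all close $\mathbf h$. Restricting competitors to functions of $l$ amounts to averaging their power over the directions of the spikes.

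Let $\mathcal M_\gamma$ be the open interval of real $\lambda$ for which $\psi_\lambda>0$ on $\mathcal I_\gamma$. It contains $[0,1)$. Put $\bar g_\lambda=g_\lambda/\lambda^2$, with $\bar g_0(x)=(x-1)^2/2$. Recall that $f$ is *operator monotone* on an interval if $A\le B$ implies $f(A)\le f(B)$ for symmetric matrices of any size with spectra in that interval.

**Theorem 2.** *Let $p/n\to\gamma\in(0,\infty)$. Let $g$ be real, nonconstant and analytic near $\mathcal I_\gamma$, and let $\phi_{g,c_n}$ have limiting size $\alpha\in(0,1)$. The following are equivalent.*

*(i) The tests $\phi_{g,c_n}$ are asymptotically admissible.*

*(ii) The derivative $g'$ is operator monotone on the interior of $\mathcal I_\gamma$.*

*(iii) There are real $\beta_0,\beta_1$ and a finite positive measure $\nu$, compactly supported in $\mathcal M_\gamma$, such that*
$$g(x)=\beta_0+\beta_1x+\int\bar g_\lambda(x)\,d\nu(\lambda),\qquad x\in\mathcal I_\gamma.\tag{5}$$

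*If these conditions fail, there is a polynomial $P$ such that, at the same limiting size, $T(g+P)$ has strictly larger limiting power than $T(g)$ at every close spiked alternative.*

## 4 Testing the identity covariance matrix

### 4.1 Comparing and combining shrinkage intensities

Theorem 1(a) covers every $\mathrm{rLRT}(\lambda)$ with $0<\lambda\le1$, so no intensity dominates another. Choi et al. find the rLRT more powerful than the corrected LRT in their simulations, but all of their alternatives satisfy $\Sigma\ge\mathrm I_p$.

Formula (2) locates the compensating loss. The map
$$\lambda(h)=-\frac h{\gamma+\gamma h+h^2}\tag{6}$$
is a decreasing bijection from $\mathcal J_\gamma$ onto $\mathcal M_\gamma$, and $2f_h=-\log\psi_{\lambda(h)}+\text{const}$. Let $h_\lambda$ denote the inverse map. Then (1) gives
$$\langle g_\lambda,f_h\rangle=\lambda h-\log(1-h_\lambda h/\gamma).$$
For $0<\lambda<1$ we have $-\gamma<h_\lambda<0$, and the slope $\lambda+h_\lambda/\gamma$ at $h=0$ is positive. Thus the limiting power of the rLRT falls below $\alpha$ at small negative spikes.

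A natural way to avoid choosing $\lambda$ is to combine several intensities. Whether the combination is admissible in all dimensions depends on the arithmetic of the weights.

**Corollary 1.** *Let $n\ge6$, let $\lambda_1,\dots,\lambda_k\in(0,1]$ be distinct, and let $w_i>0$. The level $\alpha$ test based on $\sum w_i\,\mathrm{rLRT}(\lambda_i)$ is admissible in every dimension if and only if the $w_i$ are proportional to positive integers $m_i$ with $\sum m_i\lambda_i\le n$.*

*Proof.* The derivative of (3) is meromorphic. Its residue at $1-1/\lambda$ is $-\beta$ times the multiplicity of $\lambda$. Comparing residues and linear terms gives $w_i=\beta m_i$ and $a=\sum m_i\lambda_i$. ∎

For example, $\mathrm{rLRT}(0.2)+\mathrm{rLRT}(0.8)$ is always admissible. In contrast, $\mathrm{rLRT}(0.2)+\sqrt2\,\mathrm{rLRT}(0.8)$ is inadmissible for each $n\ge6$ and all large $p$. Both are asymptotically admissible when $p/n\to\gamma$.

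### 4.2 Comparison with other procedures

Define the power divergences $\omega_s$ by $\omega_s''(x)=x^{s-2}$ and $\omega_s(1)=\omega_s'(1)=0$. The values $s=-1,0,\frac12,1,2$ give the symmetrized Kullback–Leibler, likelihood ratio, Wasserstein, von Neumann and Nagao criteria, respectively.

**Corollary 2.** *For $n\ge6$, the level $\alpha$ test based on $T(\omega_s)$ is admissible in every dimension if and only if $s\in\{0,2\}$. For $\gamma<1$, it is asymptotically admissible if and only if $0\le s\le2$.*

*Proof.* The second derivative of (3), unless it vanishes, is meromorphic with at least one pole, and all its poles are double. For $x^{s-2}$ this forces $s=0$. The quadratic case is $s=2$.

Next, (5) gives $g''=\int\psi_\lambda^{-2}d\nu$, so the Cauchy–Schwarz inequality yields
$$3g'''(1)^2\le2g''(1)g''''(1).\tag{7}$$
For $\omega_s$ this reads $s(s-2)\le0$. Conversely, $\omega_s'$ is operator monotone for $0\le s\le2$ by the Löwner–Heinz inequality. ∎

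The squared geodesic distance, $g=(\log x)^2$, also violates (7), whose two sides are then $108$ and $88$. The statistic of Ledoit and Wolf (2002) is not an LSS, so Theorem 1 does not apply to it. It is asymptotically equivalent to a quadratic LSS (Dobriban, 2017), and is therefore asymptotically admissible.

## 5 Discussion

We end with three remarks on the scope of the results.

First, Theorem 1(b) is proved by compactness. It gives neither the growth of $p_0$ with $n$ nor an explicit dominating test. The improvement in Theorem 2 is explicit; see (11).

Second, we do not know whether the condition $n\ge6$ is sharp. The proof uses four eigenvalues to form a square, a fifth to stay on the boundary of the acceptance region, and a sixth to absorb the diverging critical value.

Finally, distant spikes, those with $|h|>\sqrt\gamma$, are left out of Theorem 2 because they can be handled separately. Any test can be made to reject also when an eigenvalue leaves a slowly shrinking neighborhood of $\mathcal I_\gamma$. This preserves the limiting size and gives limiting power one against such spikes (Baik and Silverstein, 2006).

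## Appendix A. Proof of the main theorems

### A.1 Proof of Theorem 1

**Part (a).** Let $\chi$ be as good as $\phi=\phi_{g,c}$, and put $D=\chi-\phi$. Continuity of power functions gives $E_0D=0$. We have $D\{T(g)-c\}\le0$ everywhere, and $T(g)\ne c$ almost surely. We show that $D=0$ almost surely.

Suppose that $g$ is quadratic. The function $A\mapsto E_0[De^{\operatorname{tr}A\mathbf S}]$ has a local minimum at $0$. Its gradient and Laplacian there give $E_0[D\operatorname{tr}\mathbf S]=0$ and $E_0[D\operatorname{tr}\mathbf S^2]\ge0$. Thus $E_0[D\{T(g)-c\}]\ge0$, and so $D=0$.

Now suppose (3). The inequality
$$E_0[D^-L]\le E_0[D^+L]\tag{8}$$
holds for $L=e^{\operatorname{tr}A\mathbf S}$ with $A<\frac n2\mathrm I$. As an inequality in $[0,\infty]$, it is preserved by positive mixtures and increasing limits of $L$. In particular, it holds for $A\le\frac n2\mathrm I$.

Following Kiefer and Schwartz, average over $A=\frac a2\mathrm I-\frac12\sum b_i\xi_i\xi_i^\top$, where the $\xi_i$ are independent $N_p(0,\mathrm I)$ vectors, $b_i\ge0$ and $\sum b_i<\infty$. This gives
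$$L=e^{a\operatorname{tr}\mathbf S/2}\prod_i\prod_{j\le r}(1+b_il_j)^{-1/2}.$$
Take $b_i=\lambda_i/(1-\lambda_i)$ when $\lambda_i<1$. For each of the finitely many $\lambda_i=1$, multiply $L$ by $b_i^{r/2}$ and let $b_i\uparrow\infty$, which is an increasing limit.

Hence (8) holds for $L=\exp[\{T(g)-c\}/(2\beta)]$. Its right side is finite, because $L\le1$ where $D>0$. Therefore $E_0[D(L-1)]\ge0$, and again $D=0$.

**Part (b).** Suppose that $\phi_{g,c_p}$ is admissible, with size at most $\alpha$, along a sequence $p\to\infty$. We show that $g$ has one of the forms in (a). Under $\mathcal H_0$, $nl_j/p\to1$ in probability, so $T(g)\to\infty$ in probability and hence $c_p\to\infty$.

Fix $\epsilon\in(0,1)$. In $\mathbb R^5$, put
$$x^0=(\epsilon/2,\dots,\epsilon/2),\qquad \Omega=(\epsilon/2,\infty)^5,\qquad G(x)=\sum_{j\le5}g(x_j).$$
Fix a number $c$ larger than both $G(x^0)$ and $5\max_{[\epsilon,1/\epsilon]}g$.

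*Step 1: reduction to five variables.* Write $l=(x,y)$ with $y\in(0,\infty)^{n-5}$. Conditionally on $v_6,\dots,v_n$, the vectors $v_1,\dots,v_5$ form a uniform frame in a space of dimension $q=p-n+5$. Thus $\Lambda_A(\cdot,y)$ is a positive mixture of functions $\Lambda_{A'}$, where $A'\le\frac n2\mathrm I$ is a $q\times q$ compression of $A$.

By Fubini's theorem, for almost every $y$ the convergence in Proposition 1 holds for almost every $x$. For large $p$, the set of $y$ with $|c_p-\sum g(y_j)-c|<1/p$ is open and nonempty, so it contains such a $y$. Fix one. Then take $k$ so large that the two tests in Proposition 1 differ on a subset of $(0,p)^5$ of measure less than $1/p$.

This produces convex analytic functions
$$d_p(x)=\int\Lambda_A(x)\,d\pi_p(A)-\text{const},\qquad x\in\mathbb R^5,$$
where $\pi_p$ is a finite measure on a bounded set of nonzero $q\times q$ matrices $A\le\frac n2\mathrm I$. The indicator $\mathbf 1\{d_p>0\}$ tends in measure to $0$ on compact subsets of $\{G<c\}$, and to $1$ on compact subsets of $\{G>c\}$.

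*Step 2: normalization.* Take a closed ball $\mathcal B$ centered at $x^0$ whose double lies in $\{G<c\}$. For large $p$, the convex set $\{d_p\le0\}$ contains $\mathcal B$, since otherwise it would miss a cap of fixed volume in the doubled ball.

If $d_p(x^0)=0$, then $d_p$ vanishes on $\mathcal B$ by convexity, and everywhere by analyticity. This contradicts Step 1. We may therefore rescale so that $d_p(x^0)=-1$. Convexity then gives $-2\le d_p\le0$ on $\mathcal B$. Fix $x^1\in\Omega$ whose distance from $x^0$ is at most half the radius of $\mathcal B$. Then $d_p(x^1)\le-\frac12$, and $\nabla d_p(x^1)$ is bounded in $p$.

Put $C_j=v_j^\top Av_j\le n/2$. The Laplacian $\Delta\Lambda_A(x)=E[\sum_j C_j^2\,e^{\sum_m x_mC_m}]$ satisfies
$$\Delta\Lambda_A(x')\le e^{\frac n2\sum(x_j'-x_j)}\Delta\Lambda_A(x)\quad\text{if }x'\ge x\text{ coordinatewise}.\tag{9}$$
Let $\zeta$ be a smooth probability density supported in $\mathcal B\cap\{x\le x^0\}$. By (9), for a constant $K$,
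$$\Delta d_p(x^0)\le K\int\zeta\,\Delta d_p=K\int d_p\,\Delta\zeta=O(1).$$

*Step 3: passage to the limit.* For $A\ne0$, define
$$U_A(x)=\frac{\Lambda_A(x)-\Lambda_A(x^1)-\nabla\Lambda_A(x^1)^\top(x-x^1)}{\Delta\Lambda_A(x^0)}.$$
By convexity and (9), the Hessians of these functions are locally bounded on $\Omega$, uniformly in $A$ and $q$. Hence all the $U_A$ lie in one compact subset of $C(\Omega)$, for the topology of locally uniform convergence.

We can write $d_p=\ell_p+\int U\,d\rho_p(U)$. Here $\ell_p$ is affine with bounded coefficients, and $\rho_p$ is a positive measure on that compact set with total mass $\Delta d_p(x^0)=O(1)$. Along a subsequence, $\ell_p\to\ell$ and $\rho_p\to\rho$ weakly. Then
$$d_p\to d=\ell+\int U\,d\rho(U)$$
locally uniformly on $\Omega$.

Each point of $\operatorname{supp}\rho$ is a limit of functions $U_A$ with $q\to\infty$. By Lemma 2 below, up to an affine function it equals
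$$w\exp\sum_j f(x_j)\qquad\text{or}\qquad\frac1{10}\Big\{(1-\kappa)\sum_jx_j^2+\kappa\Big(\sum_jx_j\Big)^2\Big\}.\tag{10}$$
Here $w\ge0$, $\kappa\in[0,1]$, and $f$ belongs to the class
$$\mathcal F=\Big\{\tfrac12\Big(ax-\sum_i\log\psi_{\lambda_i}(x)\Big):\ a\le n,\ \lambda_i\in[0,1],\ \sum\lambda_i<\infty\Big\}.$$

The function $d$ is symmetric and convex, and $d(x^1)<0$. By Step 1, $d\le0$ on $\Omega\cap\{G<c\}$ and $d\ge0$ on $\Omega\cap\{G>c\}$. Both inequalities are strict, because these sets are open and $d$ changes sign at any zero along the ray from $x^1$ through that zero.

*Step 4: convexity of $g$.* Suppose that $g(u_1)+g(u_2)<2g(\bar u)$ for some $u_1,u_2\in[\epsilon,1/\epsilon]$ with midpoint $\bar u$. By the intermediate value theorem there is a number $y>\epsilon$ with
$$G(u_1,u_2,\epsilon,\epsilon,y)<c<G(\bar u,\bar u,\epsilon,\epsilon,y).$$
Then $d$ is negative at $(u_1,u_2,\epsilon,\epsilon,y)$ and at $(u_2,u_1,\epsilon,\epsilon,y)$, but positive at their midpoint. This is impossible. Since $\epsilon$ was arbitrary, $g$ is convex on $(0,\infty)$.

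Consequently, for $x\in[\epsilon,1/\epsilon]^4$ the equation $G(x,y)=c$ has exactly one solution $y>\epsilon$, and $G(x,\cdot)-c$ changes sign there. At this solution $d(x,y)=0$.

*Step 5: a vanishing square.* Take $u,u'\in[\epsilon,1/\epsilon]^2$ with $g(u_1)+g(u_2)=g(u_1')+g(u_2')$. Let $y>\epsilon$ solve $G(u,u,y)=c$, and define
$$\Gamma U=U(u,u,y)-U(u,u',y)-U(u',u,y)+U(u',u',y).$$
Step 4 gives $\Gamma d=0$. The functional $\Gamma$ annihilates affine functions. On the two types in (10) it equals, respectively,
$$we^{f(y)}\big\{e^{f(u_1)+f(u_2)}-e^{f(u_1')+f(u_2')}\big\}^2\qquad\text{and}\qquad\tfrac\kappa5(u_1+u_2-u_1'-u_2')^2.$$
Thus $\Gamma$ is continuous and nonnegative on $\operatorname{supp}\rho$, and its integral is zero. It therefore vanishes on $\operatorname{supp}\rho$, for every such pair $u,u'$.

It follows that some nonconstant $f$, either in $\mathcal F$ or a polynomial of degree at most two, satisfies $f(u_1)+f(u_2)=f(u_1')+f(u_2')$ for all these pairs. There are three cases.

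- The support contains a function of the first type with $w>0$ and $f$ nonconstant. Use this $f$.
- The support contains a function of the second type with $\kappa>0$. Use $f(x)=x$.
- Otherwise $d$ is affine plus a multiple of $\sum x_j^2$. Being symmetric and nonconstant, it equals $\sum f(x_j)$ for a nonconstant polynomial $f$ of degree at most two. Use $d(u,u,y)=d(u',u',y)$.

Taking $u_1=u_2$ and $u_1'=u_2'$ shows that $f=\Psi\circ g$ on $[\epsilon,1/\epsilon]$, where $\Psi$ is continuous by compactness. Taking only $u_1'=u_2'$ shows that $\Psi$ satisfies Jensen's equation, so $\Psi$ is affine. Hence $f=tg+t_0$ on $[\epsilon,1/\epsilon]$. Here $t\ne0$, because $f$ is analytic and nonconstant.

Since $\epsilon$ was arbitrary, $g$ is analytic on $(0,\infty)$, and this identity extends to the whole half-line. If $f$ is a polynomial of degree at most two, then $g$ is quadratic or increasing and affine, and both cases are covered by (a). Otherwise $f\in\mathcal F$ is strictly convex, so $t>0$. The condition $g(\infty)=\infty$ then forces $a>0$, which gives (3). ∎

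### A.2 Proof of Theorem 2

**(ii) ⇒ (iii).** By Löwner's theorem (Bhatia, 1997, Section V.4), $g'$ extends analytically to the upper half-plane, with nonnegative imaginary part. Its Nevanlinna measure puts no mass near $\mathcal I_\gamma$, because $g'$ is real and analytic there. Writing a point of that measure as $1-1/\lambda$ turns the Nevanlinna representation into
$$g'(x)=g'(1)+\int\frac{x-1}{\psi_\lambda(x)}\,d\nu(\lambda),$$
with $\nu$ as in (iii). Since $\bar g_\lambda'=(x-1)/\psi_\lambda$, integration gives (5).

**(i) ⇒ (ii), and the last assertion.** By (1), each polynomial $R$ determines a polynomial $P_R$, unique modulo constants, with $\langle P_R,f_h\rangle=h^2R(h)$. For $R(h)=h^{k-2}$ we have $\langle g,P_R\rangle=k\gamma^{k/2}\hat g_k$.

Suppose first that $\langle g,P_R\rangle<0$ for some $R$ that is strictly positive on $\overline{\mathcal J_\gamma}$. Put
$$P=-\frac{2\langle g,P_R\rangle}{\|P_R\|^2}\,P_R.\tag{11}$$
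Then $\|g+P\|=\|g\|$, and $\langle P,f_{\mathbf h}\rangle>0$ for every close $\mathbf h$. By (2), $T(g+P)$ is strictly more powerful at every such $\mathbf h$, so (i) fails.

If there is no such $R$, the functional $R\mapsto\langle g,P_R\rangle$ is nonnegative on polynomials that are nonnegative on $\overline{\mathcal J_\gamma}$. Hausdorff's moment theorem gives a finite positive measure $\sigma$ on $\overline{\mathcal J_\gamma}$ with
$$k\gamma^{k/2}\hat g_k=\int h^{k-2}\,d\sigma(h),\qquad k\ge2.$$
The $\hat g_k$ decay geometrically, so the even moments confine $\sigma$ to a compact subset of $(-\sqrt\gamma,\sqrt\gamma)$.

By (6), $f_h-\frac12g_{\lambda(h)}$ is affine. Hence $g$ and
$$\int\frac{\bar g_{\lambda(h)}}{2(\gamma+\gamma h+h^2)^2}\,d\sigma(h)$$
have the same coefficients for all $k\ge2$. They therefore differ by an affine function on $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$, and by analyticity on the interior of $\mathcal I_\gamma$. Each $\bar g_\lambda'$ that occurs is an increasing fractional linear map with no pole in that interior, and so is operator monotone. This gives (ii).

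**(iii) ⇒ (i).** Normalize so that $\|g\|=1$. We first find a constant $K$ such that, for every $t>0$,
$$\|f_{\mathbf h}-tg\|\le K\quad\text{for some close }\mathbf h.\tag{12}$$
Let $\mathcal S$ be the closure of $\{f_{\mathbf h}\}$ in the norm $\|\cdot\|$. It is closed under addition. It contains every multiple of $x$, since $kf_{h/k}\to hx/(2\gamma)$ as $k\to\infty$ for every real $h$. By (6), it then contains $\frac{\lambda^2}2\bar g_\lambda$ for all $\lambda\in\mathcal M_\gamma$.

Take a nondegenerate compact interval in $\mathcal M_\gamma$ that contains $\operatorname{supp}\nu$. On it, $\lambda\mapsto\bar g_\lambda$ is Lipschitz in norm. Replace $t\nu$ by a measure on finitely many nonzero points $\lambda_1<\dots<\lambda_m$ of this interval, changing the integral of $\bar g_\lambda$ by at most $1$ in norm.

Now move from left to right. Round the mass at $\lambda_i$ down to an integer multiple of $\lambda_i^2/2$, and carry the remainder $e_i<\lambda_i^2/2$ to $\lambda_{i+1}$. Discard the last remainder. The resulting integral lies in $\mathcal S$, and the error is
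$$\sum_{i<m}e_i(\bar g_{\lambda_i}-\bar g_{\lambda_{i+1}})+e_m\bar g_{\lambda_m}.$$
Its norm is bounded independently of $t$ and $m$. This proves (12).

The rest adapts the argument of Stein (1956). Write $\phi_n=\mathbf 1\{Z_n(g)>z_n\}$, where $z_n\to z$. Let $\chi_n$ satisfy (4), and put $D_n=\chi_n-\phi_n$. For $t$ and $\mathbf h$ as in (12), define $W_n$ and $Y_n$ by
$$W_n=L_n(\mathbf h)\,e^{\|f_{\mathbf h}\|^2/2-tz}=e^{t\{Z_n(g)-z\}+Y_n}.$$
By Proposition 2, $(Z_n(g),Y_n)$ converges under $\mathcal H_0$ to a centered normal pair $(Z,Y)$, with $\operatorname{Var}Z=1$ and $\operatorname{Var}Y\le K^2$. The $L_n(\mathbf h)$ are uniformly integrable, since they and their limit are nonnegative with mean one. As $D_n^+$ vanishes on $\{Z_n(g)>z_n\}$, condition (4) gives
$$\limsup E_0[D_n^-W_n]\le\limsup E_0[D_n^+W_n]\le E\big[e^{t(Z-z)+Y};Z\le z\big]\le e^{K^2/2}.$$

Let $\delta>0$. The function $D_n^-$ vanishes on $\{Z_n(g)\le z_n\}$. Also, $W_n\ge e^{t\delta-1/\delta}$ when $Z_n(g)>z+\delta$ and $Y_n>-1/\delta$. Therefore
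$$\limsup E_0D_n^-\le e^{K^2/2+1/\delta-t\delta}+\delta+K^2\delta^2.$$
Let $t\to\infty$ and then $\delta\to0$ to obtain $E_0D_n^-\to0$. The size condition in (4) now gives $E_0|D_n|\to0$. By contiguity, $E_{\mathbf h}|D_n|\to0$ for every close $\mathbf h$. ∎

### A.3 Technical lemmas

The limits in (10) are related to the asymptotics of spherical integrals found by Olshanski and Vershik (1996), and extended to real matrices and general $\beta$ by Assiotis and Najnudel (2021). We also need matrices that escape to infinity or shrink to zero, so we give a direct proof. It starts from a Schwinger–Dyson identity, obtained by integrating by parts on the orthogonal group.

Let $A\le\frac n2\mathrm I$ be $q\times q$ with $q\ge5$, and let $B=\frac n2\mathrm I-A$ have eigenvalues $qb_i/2$. For $x\in(0,\infty)^5$ and $t>0$, put
$$H(x)=e^{-\frac n2\sum x_j}\Lambda_A(x),\qquad \eta(t)=\frac12\sum_i\frac{b_i}{1+b_it}.$$

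**Lemma 1.** *For each $j\le5$,*
$$|\partial_jH+\eta(x_j)H|\le\frac2q\sum_{m\le5}x_m\,\partial_j\partial_mH.$$

*Proof.* We may take $B$ diagonal. Write $v=v_j$, with coordinates $v(i)$. Put $M=\sum_{m\le5}x_mv_mv_m^\top$ and $\mathcal E[Y]=E[Ye^{-\operatorname{tr}BM}]$, so that $H=\mathcal E[1]$.

Haar measure is invariant under rotations in the $(i,k)$ coordinate plane. Differentiating $\mathcal E[v(i)v(k)]$ along these rotations gives
$$\mathcal E[v(k)^2-v(i)^2]=q(b_i-b_k)\,\mathcal E[v(i)v(k)M_{ik}].$$
Sum over $k$ and use $Mv=x_jv$ to obtain
$$q(1+b_ix_j)\,\mathcal E[v(i)^2]=H+2\,\mathcal E[v(i)\,(MBv)(i)].$$
Let $R=\operatorname{diag}\{b_i/(1+b_ix_j)\}$. Multiplying by $R_{ii}/2$ and summing over $i$ yields
$$-\partial_jH=\mathcal E[v^\top Bv]=\eta(x_j)H+\sum_mx_m\,\mathcal E[(v^\top Rv_m)(v_m^\top Bv)].$$
Since $0\le R\le2B/q$, the Cauchy–Schwarz inequality bounds the last integrand in absolute value by $\frac2q(v^\top Bv)(v_m^\top Bv_m)$. Applying $\mathcal E$ to this bound gives $\frac2q\partial_j\partial_mH$. ∎

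**Lemma 2.** *Let $A=A_q\le\frac n2\mathrm I$ be nonzero $q\times q$ matrices with $q\to\infty$. If $U_A\to U$ in $C(\Omega)$, then $U$ differs by an affine function from one of the functions (10).*

*Proof.* We pass to subsequences freely. Let $\tilde E$ denote expectation under Haar measure tilted by $e^{\sum x_j^0C_j}$ and normalized. Then
$$\tilde H(x):=\frac{H(x)}{H(x^0)}=\tilde E\exp\Big\{-\sum_j(x_j-x_j^0)\,v_j^\top Bv_j\Big\}.$$
Since $B\ge0$, this function and each of its derivatives are locally bounded on $\Omega$, uniformly in $A$. We may assume that they converge. By Lemma 1, $\partial_j\tilde H+\eta(x_j)\tilde H\to0$.

Arrange the numbers $\lambda_i=b_i/(1+b_i)$ in decreasing order, and note that $\eta=\frac12\sum\lambda_i/\psi_{\lambda_i}$. We may assume that $\lambda_i\to\lambda_i^*$ for each $i$, and that $\sum\lambda_i\to N\in[0,\infty]$.

If $N=\infty$, then $\eta\to\infty$ and so $\tilde H\to0$. If $N<\infty$, write
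$$2\eta(t)=\sum\lambda_i-(t-1)\sum\frac{\lambda_i^2}{\psi_{\lambda_i}(t)}.$$
Eventually $\lambda_i\le(N+1)/i$, so dominated convergence gives $\eta\to\frac n2-f'$. Here $f\in\mathcal F$ has parameters $\lambda_i^*$ and $a=n-N+\sum\lambda_i^*\le n$. Solving the limiting differential equations, we find in both cases that
$$\Lambda_A(x)/\Lambda_A(x^0)\to w_0\exp\sum f(x_j)\quad\text{on }\Omega,\tag{13}$$
with $w_0\ge0$, and with $w_0=0$ when $N=\infty$.

Put $\tau=\Delta\Lambda_A(x^0)/\Lambda_A(x^0)=\tilde E\sum C_j^2$. If $\tau$ has a limit in $(0,\infty]$, then (13) shows that $U$ is of the first type.

It remains to treat $\tau\to0$. Since $C_j\le n/2$, bounded convergence shows that the left side of (13) tends to $1$. Thus $N<\infty$ and $f$ is constant, which means that all $\lambda_i^*=0$ and $N=n$. Equivalently, $\max b_i\to0$ and $\sum b_i\to n$. Under the untilted Haar measure,
$$EC_1=\tfrac12\Big(n-\sum b_i\Big)\to0,\qquad\operatorname{Var}C_1\le\frac{2\operatorname{tr}B^2}{q(q+2)}\le\tfrac12\sum b_i^2\to0.$$
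Hence $\sigma^2:=EC_1^2\to0$, and $\sigma>0$ because $A\ne0$.

For a standard normal vector $\xi$, the form $\xi^\top A\xi$ is distributed as $|\xi|^2C_1$ with independent factors. Gaussian hypercontractivity gives $\|\xi^\top A\xi\|_4\le3\|\xi^\top A\xi\|_2$, and it follows that $EC_1^4\le81\sigma^4$.

Put $\kappa_q=EC_1C_2/\sigma^2$. Exchangeability of $C_1,\dots,C_q$ gives $-1/(q-1)\le\kappa_q\le1$. Taylor's formula and the bound $C_j\le n/2$ now yield, locally uniformly on $\Omega$,
$$\Lambda_A(x)=1+EC_1\sum x_j+\frac{\sigma^2}2\Big\{(1-\kappa_q)\sum x_j^2+\kappa_q\Big(\sum x_j\Big)^2\Big\}+O(\sigma^3).$$
Likewise $\Delta\Lambda_A(x^0)=5\sigma^2+O(\sigma^3)$. Taking $\kappa=\lim\kappa_q$ shows that $U$ is of the second type. ∎

*Proof of Proposition 1.* Write $\phi=\phi_{g,c}$, and let $\Sigma_1,\Sigma_2,\dots$ be dense among the alternatives. For tests based on $l$, the vectors of error probabilities at $\mathrm I,\Sigma_1,\dots,\Sigma_k$ form a compact convex set. Choose a test $\phi_k$ whose vector is minimal in the coordinatewise order and lies below that of $\phi$.

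By the supporting hyperplane theorem, $\phi_k$ minimizes a nontrivial nonnegative combination of these error probabilities. It therefore maximizes $E_0[\chi d_k]$ over $\chi$, for some $d_k$ of the stated form with no mass at $A=0$. This analytic function is either a negative constant or has a positive Laplacian, so its zero set is null. Hence $\phi_k=\mathbf 1\{d_k>0\}$ almost everywhere.

Any weak* limit point of $(\phi_k)$ is as good as $\phi$, by continuity of power functions. By admissibility it has the same power function, and by completeness of $\mathbf S$ it equals $\phi$. Since $\phi$ is an indicator,
$$E_0|\phi_k-\phi|=E_0[(\phi_k-\phi)(1-2\phi)]\to0.$$
A subsequence converges almost everywhere. ∎
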